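# Asymptotically Sharp Critical Values for the Positive Cauchy Combination Test under Weak Dependence Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive Cauchy combination test (PCCT) of Ouyang et al. (2024) has two calibrations at a fixed level $\alpha$. One is valid under arbitrary dependence and grows like $\alpha^{-1}\log K$ for $K$ $p$-values. The other is much smaller, but its derivation needs both strong mixing and pairwise normality. We determine what mixing achieves by itself, for uniform null $p$-values and $\alpha\le1/3$. A bound on the mixing coefficients defines an effective range $m$. If $\alpha$ is fixed, $m\to\infty$ and $K/m\to\infty$, the smallest valid critical value is
$$\frac2\pi\left[\log\frac Km+\frac{\{1+o(1)\}\log m}{-\log(1-\alpha)}\right].$$
In this regime, the possible null limits of the normalized statistic are exactly the infinitely divisible laws on $[0,\infty)$ with mean at most one. The stable-law threshold then has asymptotic worst-case size at least $1-1/e$. We also give an explicit threshold that is valid for every $K$. For dependency graphs that are perfect or sufficiently sparse, the role of $\log m$ is taken by a graph entropy.

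## 1 Introduction

A genome-wide association study produces millions of $p$-values. Those from distant variants are nearly independent, while those from nearby variants depend on each other in ways that are seldom known. The same pattern occurs in time series and imaging. A test of the global null hypothesis should be able to use the first fact without modelling the second.

Let $p_1,\ldots,p_K$ be the $p$-values, each uniform on $(0,1)$ under the global null. For positive weights $w_i$ with sum one, put
$$T_{\rm CCT}=\sum_{i=1}^Kw_i\cot(\pi p_i),\qquad T_{\rm PCCT}=\sum_{i=1}^Kw_i\cot(\pi p_i/2),\qquad T=\sum_{i=1}^K\frac{w_i}{p_i}.$$
The first is the Cauchy combination test (CCT) of Liu and Xie (2020). The second is the PCCT of Ouyang et al. (2024); see also Liu et al. (2025). The third is the reciprocal of the harmonic mean $p$-value (Wilson, 2019).

Most calibration results for these statistics rest on assumptions about joint tails. This applies to the small-level approximations of Liu and Xie (2020), Fang et al. (2023), Gui et al. (2025) and Yang and Xue (2026). It also applies to the Gaussian fixed-level analysis of Ota (2026) and the stable limit theorems of Davis and Hsing (1995) and Bartkiewicz et al. (2011). At the other extreme, Vovk and Wang (2020) and Chen et al. (2023) found thresholds that are valid for arbitrary dependence (VAD).

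Ouyang et al. (2024) supplied both kinds of threshold for the PCCT. With equal weights, their VAD critical value is asymptotic to $(2/\pi)\alpha^{-1}\log K$. Their critical value for weak dependence (VWD) is $(2/\pi)\log K+O(1)$, and they recommend it unless there is evidence against weak dependence. Its derivation, however, also assumes that the test statistics are pairwise normal. They leave more general dependence as a problem for future work. It has thus been unclear how much of the gain comes from weak dependence, and what lies between the two thresholds.

This paper answers these questions in three steps, always for $\alpha\le1/3$. First, under a given bound on the strong mixing coefficients, we obtain an explicit valid threshold and a lower bound, both for every $K$. Second, when the effective range $m$ and the ratio $K/m$ diverge, we identify all null limit laws and the exact first-order correction at a fixed level. Under polynomial mixing, a fixed positive fraction of the VAD penalty remains. Third, for perfect or sufficiently sparse dependency graphs and unequal weights, we show that the penalty is governed by a graph entropy.

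The closest earlier work on the graph model is Nguyen and Fithian (2025), who bound the worst-case false discovery rate of the Benjamini–Hochberg procedure. Several of our tools are classical. The truncation follows Stein and Weiss (1969). Averaging over independent sets is due to Hoeffding (1963) and Janson (2004), and blocking and replacement arguments for mixing sequences are standard (Rio, 2017). The exact constant comes from the extremal problem of Samuels (1966) and Feige (2006), in the case that Łuczak et al. (2017) deduced from a theorem of Frankl (2013).

Section 2 gives the finite-sample bounds, and Section 3 the limit theory. Section 4 treats dependency graphs. Section 5 evaluates the thresholds, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 The Critical Region under Strong Mixing

In Sections 2 and 3 we take $w_i=1/K$. For any weights, the partial fraction expansion of the cotangent gives
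$$0\le T(p)-\frac\pi2T_{\rm PCCT}\le1,\qquad |\pi T_{\rm CCT}-T(p)+T(1-p)|\le1.\tag{2.1}$$
For a class of null laws, define the smallest valid critical value
$$t(\alpha)=\inf\{t:{\rm pr}(T>t)\le\alpha\text{ for every law in the class}\}.$$
Define $t_{\mathcal P}(\alpha)$ and $t_{\mathcal C}(\alpha)$ in the same way for the PCCT and the CCT. By (2.1), $t(\alpha)-1\le(\pi/2)t_{\mathcal P}(\alpha)\le t(\alpha)$, so bounds on $t(\alpha)$ transfer to the PCCT. We write
$$\lambda_\alpha=-\log(1-\alpha),\qquad\text{so that}\quad 0<1/\alpha-1/\lambda_\alpha<1.$$
The letter $C$ denotes absolute constants.

**Assumption 1.** Each $p_i$ is uniform on $(0,1)$. For a given nonincreasing sequence $\theta_h\ge0$ and all $1\le h<K$,
$$\alpha_h:=\max_k\ \sup_{F_1\in\sigma(p_1,\ldots,p_k),\ F_2\in\sigma(p_{k+h},\ldots,p_K)}|{\rm pr}(F_1\cap F_2)-{\rm pr}(F_1){\rm pr}(F_2)|\le\theta_h.$$

Neither stationarity nor a condition on joint tails is imposed. Put $\alpha_K=\theta_K=0$, and define the *effective range*
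$$m=\min\{h\in\{1,\ldots,K\}:K\theta_h\le\alpha h\}.\tag{2.2}$$
The sample contains about $K/h$ stretches of length $h$, and Assumption 1 lets each behave exceptionally with probability about $\theta_h$. Thus $m$ is roughly the length of the longest exceptional stretch that can appear with probability $\alpha$.

**Theorem 2.1.** *Let $K\ge1$ and $0<\alpha\le1/3$, and consider the class defined by Assumption 1.*

*(i) For $1\le h\le K$, let $A_h$ be the positive solution of*
$$A=1+\frac{2K\theta_h}{\alpha h}+\log\Big(1+\frac{hA}2\Big).$$
*Then the test that rejects when*
$$T>\log\frac{2eK}{\alpha h}+\frac{1+A_h}\alpha\tag{2.3}$$
*has level $\alpha$. The same holds with $(\pi/2)T_{\rm PCCT}$ in place of $T$.*

*(ii) With $\Lambda=\log m+\log(1+\log m)$,*
$$\log\frac Km+\frac{\Lambda-C}{\lambda_\alpha}-\log(1+\Lambda)\ \le\ t(\alpha)\ \le\ \log\frac Km+\frac{\Lambda+C}\alpha.$$

No relation between $K$ and $\alpha$ is required. In particular, $t(\alpha)-\log K\sim\alpha^{-1}\log m$ whenever $m\to\infty$ and $\alpha\to0$.

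The form of the bounds has a simple explanation. Each unit of $\log(1/p)$ between $p=1$ and $p=1/K$ adds one to the truncated mean of $T$. The $p$-values above $m/K$ are numerous enough to obey a law of large numbers, and they contribute $\log(K/m)$. Mixing gives almost no control over the remaining $\log m$ units. These can be concentrated on an event of probability $\alpha$.

## 3 Limit Laws of the Test Statistics

At a fixed level, Theorem 2.1 places the coefficient of $\log m$ between $1/\lambda_\alpha$ and $1/\alpha$. We settle it by finding all limits of
$$Z_K=\frac{T-\log(K/m)}{\log m}.$$

**Theorem 3.1.** *Fix $0<\alpha\le1/3$ and let $K\to\infty$ under Assumption 1. The bounds $\theta_h$ may depend on $K$. Suppose that $m\to\infty$ and $K/m\to\infty$.*

*(i) For any choice of null laws, $Z_K$ is tight. Every subsequential limit is infinitely divisible, is supported on $[0,\infty)$ and has mean at most one. Conversely, every such law is the limit of $Z_K$ for some choice of null laws.*

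*(ii) The smallest valid critical values satisfy*
$$t_{\mathcal P}(\alpha)=\frac2\pi\left[\log\frac Km+\{1+o(1)\}\frac{\log m}{\lambda_\alpha}\right],\qquad t_{\mathcal C}(\alpha)=\{1+o(1)\}\frac{\log m}{\pi\lambda_\alpha}.$$
*The expression in square brackets also gives $t(\alpha)$.*

The conditions on $m$ hold for every fixed positive sequence $\theta_h\downarrow0$.

**Corollary 3.1.** *Fix $0<\alpha\le1/3$ and a positive sequence $\theta_h\downarrow0$, and let $K\to\infty$ under Assumption 1.*

*(i) If $\theta_h=h^{-\kappa+o(1)}$ with $\kappa>0$, then*
$$t_{\mathcal P}(\alpha)\sim\frac{\kappa+1/\lambda_\alpha}{\kappa+1}\cdot\frac2\pi\log K.$$

*(ii) If $\theta_h=e^{-bh}$ with $b>0$, then*
$$\frac\pi2t_{\mathcal P}(\alpha)=\log K+\{1/\lambda_\alpha-1+o(1)\}\log\log K.$$

*(iii) The worst-case size of the PCCT with any critical value $(2/\pi)\log K+O(1)$ has lower limit at least $1-1/e$. The worst-case size of the CCT with any fixed critical value tends to one.*

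For example, $\theta_h=1/\{h\log(eh)\}$ satisfies the mixing assumption of Ouyang et al. (2024). At $\alpha=0.05$, the factor in part (i) is then $10.25$, against $1$ for their VWD threshold and $20$ for their VAD threshold. Here mixing removes about half of the VAD penalty. The corollary does not contradict their limit theorem, which assumes pairwise normality. It shows that this assumption cannot simply be dropped.

The extremal laws above change with $K$. The same bound is approached along a subsequence by a single stationary process.

**Proposition 3.1.** *Fix $0<\alpha\le1/3$, $c>0$ and a positive sequence $\theta_h\downarrow0$. There is a strictly stationary sequence with uniform marginals and strong mixing coefficients at most $\theta_h$ such that, for every $c'<c$,*
$$\limsup_{K\to\infty}{\rm pr}(Z_K>c')\ge1-e^{-1/c}.$$

Taking $c$ slightly above one gives a stationary, geometrically mixing sequence on which the VWD test has size above $0.63$ for infinitely many $K$.

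Among the generalized means $M_r=(K^{-1}\sum_ip_i^r)^{1/r}$, $r\ne0$, the harmonic case $r=-1$ is the only one whose first-order threshold depends on the mixing rate.

**Proposition 3.2.** *Assume the conditions of Theorem 3.1. If $r<-1$, the supremum of those $x$ for which $\{K^{1+1/r}M_r\le x\}$ has level $\alpha$ tends to $(1+1/r)\lambda_\alpha$. If $r>-1$ and $r\ne0$, then $M_r\to(1+r)^{-1/r}$ in probability, uniformly over the class.*

For $r<-1$, the corresponding VAD limit is $(1+1/r)\alpha$ (Vovk and Wang, 2020), so mixing gains almost nothing. For $r>-1$, the limit is the same as under independence.

## 4 The Critical Region under Graph Dependence

The range of dependence often varies across hypotheses, which need not be linearly ordered. Let $G$ be a graph on $\{1,\ldots,K\}$ with maximum degree $d-1$, and allow unequal weights.

**Assumption 2.** Each $p_i$ is uniform on $(0,1)$. Any two disjoint vertex sets with no edge of $G$ between them index independent subvectors of $p$.

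Let $\mathcal S(G)$ be the convex hull of the indicator vectors of the independent sets of $G$. Let
$$\mathcal Q(G)=\Big\{a\ge0:\sum_{i\in Q}a_i\le1\text{ for every clique }Q\Big\}\supseteq\mathcal S(G).$$
Put $H(a)=\sum_iw_i\log(1/a_i)$, so that $H(w)$ is the Shannon entropy of the weights, and define
$$H_G=\min_{a\in\mathcal Q(G)}H(a),\qquad H_G^+=\min_{a\in\mathcal S(G)}H(a).$$
Then $H_G\le H_G^+\le\log d$. The number $H_G^+$ is the graph entropy of Körner (1973), and $H(w)-H_G$ is that of the complementary graph (Csiszár et al., 1990). For a perfect graph the two polytopes coincide (Chvátal, 1975), so $H_G=H_G^+$.

**Theorem 4.1.** *Let $0<\alpha\le1/3$, and consider the class defined by Assumption 2.*

*(i) For every graph,*
$$t(\alpha)\ge H(w)-H_G+\frac{H_G}{\lambda_\alpha}-\log(1+H_G)-\frac8\alpha,$$
$$t(\alpha)\le H(w)-H_G^++\frac{H_G^++\log(1+H_G^+)+C}\alpha.$$

*(ii) If $G$ is perfect, or if $\alpha d^4\max_iw_i\le1$, the upper bound holds with $H_G$ in place of $H_G^+$.*

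*(iii) Fix $\alpha$. Along any sequence of weighted graphs with $d^4\max_iw_i\le1$ and $H_G\to\infty$,*
$$t(\alpha)=H(w)-H_G+\{1+o(1)\}H_G/\lambda_\alpha.$$

Overlapping windows of any lengths on a line form an interval graph, which is perfect. For equal weights and independent blocks of sizes $m_b$, we get $H_G=\sum_b(m_b/K)\log m_b$. Thus $e^{H_G}$ is a weighted geometric mean of the block sizes, and can be far below the largest of them.

Every fixed weighted graph satisfies the second condition in (ii) at sufficiently small levels. Under that condition the penalty depends on cliques and not on colourings. For instance, a triangle-free graph has $H_G\le\log2$, however large its chromatic number.

## 5 Numerical Analysis

Table 1 evaluates (2.3) with $h=m$ for sequences that are independent across gaps of length $m$ and otherwise unrestricted. We take $K=10^6$ and $\alpha=0.05$. No simulation is involved.

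Let $c_m$ be the sharp VAD multiplier of the harmonic mean of $m$ $p$-values, which we compute from Table A1 of Ouyang et al. (2024). Within one block of length $m$, the mean of the $1/p_i$ can exceed $tK/m$ with probability arbitrarily close to $c_mm/(tK)$. Taking $K/m$ independent blocks of this kind gives the explicit lower bound $t(\alpha)\ge c_m/\lambda_\alpha$.

**Table 1.** Bounds on the scale of $T$. Critical values are rounded outwards.

| $m$ | $c_m$ | $1+A_m$ | Lower bound | Valid threshold (2.3) |
|---|---|---|---|---|
| $10$ | 4.56 | 5.06 | 88 | 118 |
| $10^2$ | 7.46 | 7.84 | 145 | 171 |
| $10^3$ | 10.11 | 10.46 | 197 | 221 |
| $10^4$ | 12.66 | 13.00 | 246 | 270 |

On this scale, the tables of Ouyang et al. (2024) give about $37$ for the VWD threshold and $352$ for the VAD threshold. The former is already too small at $m=10$, and the latter is unnecessarily large in every row.

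## 6 Conclusion

Under mixing alone, the penalty $\log K$ for arbitrary dependence is replaced by $\log m$. When $m$ and $K/m$ diverge at a fixed $\alpha\le1/3$, infinite divisibility also changes its coefficient from $1/\alpha$ to $1/\lambda_\alpha$. No further first-order improvement is possible without more assumptions. Two questions are not settled here: the exact critical value for bounded $m$, and the gap between $H_G$ and $H_G^+$ for dense imperfect graphs at a fixed level.

# Supplementary Material

## A Technical proofs

We use the following three published results.

**(F1)** (Wang and Wang, 2016, Theorem 3.2.) Consider finitely many laws with decreasing densities on bounded intervals $[b_i,c_i]$ and with means $\mu_i$. If $\sum_i(\mu_i-b_i)\ge\max_i(c_i-b_i)$, they have a coupling with constant sum. The other condition in that theorem, $\sum_i(c_i-\mu_i)\ge\max_i(c_i-b_i)$, is then automatic because $\mu_i\le(b_i+c_i)/2$.

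**(F2)** (Łuczak et al., 2017.) Let $k\ge5$, and let $X_1,\ldots,X_k$ be nonnegative, independent and identically distributed with mean at most $x<1/(2k-1)$. Then ${\rm pr}(\sum_jX_j\ge1)\le1-(1-x)^k$.

**(F3)** (Last and Penrose, 2017, Chapter 18.) A square-integrable function $F$ of a Poisson process with intensity $\nu$ satisfies ${\rm var}(F)\le\int\mathbb E(D_zF)^2\,\nu(dz)$. Here $D_zF$ is the change caused by adding the point $z$.

Let $X\ge0$ be infinitely divisible with mean at most $\mu$. Splitting $X/c$ into $k$ identically distributed independent parts and letting $k\to\infty$ in (F2) gives
$${\rm pr}(X\ge c)\le1-e^{-\mu/c}\qquad(c>2\mu).\tag{A.1}$$

### A.1 Truncation

Put $y_i=w_i/p_i$. For $a\in(0,1]^K$ and $v>0$, write $T=L_v+R_v$, where
$$L_v=\sum_i\min(y_i,va_i),\qquad R_v=\sum_i(y_i-va_i)_+.$$
Since ${\rm pr}(y_i>y)=\min(1,w_i/y)$, integration gives
$$\mathbb E\{\min(y_i,c)^2\}\le2w_ic,\qquad\mathbb E\min\{(y_i-c)_+,x\}\le w_i\log(1+x/c),\tag{A.2}$$
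and
$$\mathbb EL_v\ge\mu_v:=H(w)-H(a)+1+\log v.\tag{A.3}$$
Equality holds in (A.3) if $va_i\ge w_i$ for all $i$.

**Lemma A.1.** *Let $v=2/\alpha$, and suppose that $\mathbb E(L_v-\mu_v-1/\alpha)_+\le B$ with $B>0$. Let $A>0$ solve $A=B+\sum_iw_i\log\{1+A/(2a_i)\}$. Then*
$${\rm pr}\{T>\mu_v+(1+A)/\alpha\}\le\alpha,\qquad A\le H(a)+B+\log\{1+B+H(a)\}.$$

*Proof.* Put $x=A/\alpha$. On the event in question,
$$(L_v-\mu_v-1/\alpha)_++\sum_i\min\{(y_i-va_i)_+,x\}\ge x.$$
The left side has mean at most $A$ by (A.2), so Markov's inequality gives the first claim. Next, $A\le B+H(a)+\log(1+A/2)$. This implies $A\le2\{B+H(a)\}$, and substituting back gives the second claim. ∎

**Lemma A.2.** *(i) Under Assumption 1, with $w_i=1/K$, $a_i=1/h$ and $1\le h\le K$, for all $v,s>0$,*
$$\mathbb E(L_v-\mathbb EL_v-s)_+\le\frac v{2s}+\frac{vK\alpha_h}h.$$
*(ii) Under Assumption 2, ${\rm var}(L_v)\le2v$ if $a\in\mathcal S(G)$.*

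*Proof.* (i) Let $Y_i=h\min(y_i,v/h)\in[0,v]$. Let $S_c$ be the sum of $Y_i-\mathbb EY_i$ over the $n_c$ indices congruent to $c$ modulo $h$. Then $L_v-\mathbb EL_v$ is the average of $S_1,\ldots,S_h$.

Replace the $Y_i$ in one class by independent copies, from last to first. When $Y_i$ is replaced, the rest of $S_c-s$ is a variable $V$ determined by earlier members of the class and by the copies. The identity
$$(V+Y_i)_+=V_++\int_0^v1\{V>-y\}1\{Y_i>y\}\,dy$$
shows that the expectation changes by at most $v\alpha_h$. The final independent sum has variance at most $2vhn_c/K$ by (A.2). Using $(x-s)_+\le x^2/(4s)$, we obtain
$$\mathbb E(S_c-s)_+\le\frac{vhn_c}{2sK}+vn_c\alpha_h.$$
Average over $c$ and use convexity.

(ii) Choose a random independent set $I$, independently of $p$, with ${\rm pr}(i\in I)=a_i$. Let $f_i$ be the centred $i$th summand of $L_v$. Then $\sum_if_i$ is the average over $I$ of $\sum_{i\in I}f_i/a_i$. Jensen's inequality and (A.2) give ${\rm var}(L_v)\le\sum_i\mathbb Ef_i^2/a_i\le2v$. ∎

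A centred variable $X$ satisfies $\mathbb E|X|=2\mathbb EX_+$. Hence, in the setting of (i), if $v\ge1$ is fixed and $K\alpha_h/h$ is bounded,
$$L_v=\log(K/h)+O_p(1).\tag{A.4}$$

### A.2 Construction of null laws

Take a family of index sets $Q$, each carrying an independent Poisson process of *marks*. A mark is a vector $(u_i)_{i\in Q}$, which places the point $u_i>0$ at site $i$. The expected number of marks on $Q$ is called its rate.

Suppose that the points placed at each site have intensity at most one on $(0,\infty)$. Raise this intensity to one by adding an independent Poisson process of *private* points at each site. Let $\xi_i$ be the smallest point at site $i$, and set
$$p_i=1-e^{-\xi_i}\le\xi_i.$$
Each $p_i$ is uniform.

Consider events $F_1,F_2$ determined by two disjoint sets of sites. Let $\rho$ be the total rate of the sets $Q$ that meet both. The events are conditionally independent given that none of these sets is marked. Decomposing the covariance according to this event gives
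$$|{\rm pr}(F_1\cap F_2)-{\rm pr}(F_1){\rm pr}(F_2)|\le\rho/4+\rho\le2\rho.\tag{A.5}$$

Define $\psi(x)=x+\log x$ for $x\ge e$, and $\psi(x)=1$ for $0\le x<e$.

**Lemma A.3.** *Let $(q_i)$ be a positive probability vector with entropy $x$. There are uniform variables $U_i$ with $\sum_iq_i/U_i\ge\psi(x)$ almost surely.*

*Proof.* Only $x\ge e$ needs proof. The law of $q_i/U$, for uniform $U$ and conditional on $q_i/U\le x$, has a decreasing density on $[q_i,x]$. Its mean is at least $q_i\log(x/q_i)$. These means sum to at least $x+\log x\ge x+1$. By (F1), there is a coupling $(Y_i)$ with $\sum_iY_i\ge x+\log x$. Each $q_i/Y_i$ is uniform on $[q_i/x,1]$. Its increasing affine image $U_i$ on $[0,1]$ satisfies $U_i\le q_i/Y_i$. ∎

**Lemma A.4.** *Let $0<\alpha\le1/3$ and $a\in(0,1]^K$. Suppose that sets $Q$ and numbers $\pi_Q>0$ satisfy*
$$\sum_{i\in Q}a_i=1,\qquad w_i=a_i\sum_{Q\ni i}\pi_Q.\tag{A.6}$$
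*Put $x_Q=\sum_{i\in Q}a_i\log(1/a_i)$ and $g=\sum_Q\pi_Q\psi(x_Q)$. There is a construction on these sets, with rates $\rho_Q\le6\alpha\pi_Q\psi(x_Q)/g$, for which*
$${\rm pr}\{T\ge H(w)-H(a)+g/\lambda_\alpha-\log g-6/\alpha\}>\alpha.$$

*Proof.* Summing (A.6) over $i$ gives $\sum_Q\pi_Q=1$, so $g\ge1$. Define $\lambda$ by $1-e^{-\lambda}=\alpha(1+1/g)\le2/3$. Then $\lambda\le6\alpha$ and $0\le\lambda-\lambda_\alpha\le3\alpha/g$. Hence $g/\lambda\ge g/\lambda_\alpha-3/\alpha$.

Give $Q$ the rate $\rho_Q=\lambda\pi_Q\psi(x_Q)/g$ and marks
$$u_i=\frac{\rho_Qw_i}{\pi_Qa_i}U_i,\qquad i\in Q,$$
where $(U_i)$ comes from Lemma A.3 for $(a_i)_{i\in Q}$. These marks contribute intensity at most $\pi_Qa_i/w_i$ at site $i$. The total is at most one by (A.6).

Some set is marked with probability $1-e^{-\lambda}$. If $Q$ is marked, then
$$R_v\ge\sum_{i\in Q}\frac{w_i}{u_i}-v\ge\frac{\pi_Q\psi(x_Q)}{\rho_Q}-v=\frac g\lambda-v.$$

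Adding a point $u$ at site $i$ raises the $i$th summand of $L_v$ by at most $f_i(u)=\min(w_i/u,va_i)$, because $(1-e^{-u})^{-1}-1\le1/u$. By the Cauchy–Schwarz inequality, the squared change caused by a mark is at most $\sum_{i\in Q}f_i(u_i)^2/a_i$. That caused by a private point is at most $f_i(u)^2/a_i$. Since each site has total intensity one, (F3) gives
$${\rm var}(L_v)\le\sum_i\frac1{a_i}\int_0^\infty f_i(u)^2\,du=2v.$$

Take $v=1/(\alpha g)$. By (A.3) and Chebyshev's inequality, $L_v\ge\mu_v-2/\alpha$ except with probability at most $\alpha/(2g)$. Thus $T\ge\mu_v+g/\lambda-3/\alpha$ with probability at least $\alpha+\alpha/(2g)$. Finally, $\mu_v\ge H(w)-H(a)-\log g$. ∎

The function $g\mapsto g/\lambda_\alpha-\log g$ increases on $[1,\infty)$. We may therefore replace $g$ in the probability bound by any lower bound that is at least one.

### A.3 Infinitely divisible limits

**Lemma A.5.** *Consider a sequence of sums $W=\sum_iW_i$, with $W_i=f_i(p_i)\ge0$ and $\limsup\mathbb EW\le\mu<\infty$. Suppose that either*

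*(a) Assumption 1 holds, $K/m\to\infty$ and $f_1=\cdots=f_K$; or*

*(b) Assumption 2 holds and $\varepsilon:=d^2\max_i\mathbb EW_i\to0$.*

*Then $W$ is tight, and every subsequential limit is infinitely divisible with mean at most $\mu$.*

*Proof.* Tightness and the bound on the mean follow from Markov's inequality and Fatou's lemma. Infinitely divisible laws are closed under weak convergence. It thus suffices to approximate $\varphi(s)=\mathbb Ee^{-sW}$, for each $s>0$, by the Laplace transforms of a sequence of compound Poisson laws.

(a) Split the indices into $k=\lfloor(K/m)^{1/2}\rfloor$ consecutive blocks of nearly equal length. Delete the last $m$ indices of each block. The deleted terms have total mean $O(km/K)\to0$. The remaining block sums $V_1,\ldots,V_k$ have means $O(1/k)$.

Variables with values in $[0,1]$ that are separated by lag $m$ have covariance at most $\theta_m$ in absolute value. As $k\theta_m\le\alpha km/K\to0$,
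$$\varphi(s)=\prod_j\mathbb Ee^{-sV_j}+o(1)=\exp\Big\{-\sum_j\mathbb E(1-e^{-sV_j})\Big\}+o(1).$$

(b) Write $W=V_i+V_i'+V_i''$, where the three terms sum over vertices at distance at most one, exactly two, and more than two from $i$. Then $W_i$ is independent of $V_i'$, and $(W_i,V_i)$ is independent of $V_i''$. Also $\mathbb E(V_i+V_i')\le\varepsilon$. Drop $V_i'$, factor the expectation, and replace $\mathbb Ee^{-sV_i''}$ by $\varphi(s)$. This gives
$$|\mathbb E(W_ie^{-sW})-\varphi(s)\mathbb E(W_ie^{-sV_i})|\le2s\varepsilon\,\mathbb EW_i.$$
Sum over $i$, divide by $\varphi(s)\ge e^{-s\mathbb EW}$ and integrate. With $0/0=0$,
$$-\log\varphi(s)=\sum_i\mathbb E\Big\{\frac{W_i}{V_i}(1-e^{-sV_i})\Big\}+o(1).$$
In both cases the main term has compound Poisson form. ∎

When $v\ge1$ and $H=H(a)\to\infty$, we apply this lemma to
$$W_i=H^{-1}\min\{(y_i-va_i)_+,H^2\}.\tag{A.7}$$
A union bound and (A.2) give
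$${\rm pr}(R_v/H\ne W)\le H^{-2},\qquad\mathbb EW\le1+H^{-1}\log(1+H^2).\tag{A.8}$$

### A.4 Proof of Theorem 2.1

Take $a_i=1/h$, $v=2/\alpha$ and $s=1/\alpha$. Then $\mathbb EL_v=\mu_v=\log\{2eK/(\alpha h)\}$. Lemma A.2(i) allows $B=1+2K\theta_h/(\alpha h)$ in Lemma A.1, which proves (i). For $h=m$ we have $B\le3$. Since $\log(2e/\alpha)\le2/\alpha$, the upper bound in (ii) follows.

The definition of $m$ implies
$$\theta_h\ge\theta_{m-1}>\alpha(m-1)/K\qquad(1\le h<m).\tag{A.9}$$
Let $l=\lceil m/240\rceil$. Split the indices into $\lceil K/l\rceil$ consecutive blocks $Q$ whose lengths differ by at most one. These lengths lie in $[l/3,l]$. Apply Lemma A.4 with $a_i=1/|Q|$ on $Q$ and $\pi_Q=|Q|/K$.

The numbers $x_Q=\log|Q|$ differ by at most $\log2$. Hence $\psi(x_Q)\le5g$ and $\rho_Q\le30\alpha l/K$. For $h\ge l$ we have $\alpha_h=0$. If $1\le h<l$, then $l\le m/120$, and (A.5) and (A.9) give
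$$\alpha_h\le60\alpha l/K\le\alpha m/(2K)\le\theta_h.$$
So Assumption 1 holds. Finally, $H(a)\le\log m$ and $g\ge\max(1,\Lambda-C)$, which gives the lower bound. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.1

*Necessity in (i).* Take $a_i=1/m$ and $v=1$. By (A.4) and (A.8), $Z_K=W+o_p(1)$ and $\limsup\mathbb EW\le1$. Lemma A.5(a) applies.

*Sufficiency in (i).* First let $X=\sum_{j=1}^Jx_jN_j$. Here $x_j>0$, the $N_j$ are independent Poisson variables with means $\nu_j$, and $\sum_j\nu_jx_j\le1$. Put $x_0=1$ and $\nu_0=1-\sum_{j\ge1}\nu_jx_j$.

Let $l=\lceil m/\log m\rceil$ and $n=\lceil K/l\rceil$. We construct $n$ independent blocks of length $l$ and keep the first $K$ coordinates. Each block receives marks of type $j\in\{0,\ldots,J\}$ at rate $\nu_j/n$, with $u_i=U_i/(nx_j)$. The uniforms $U_i$ in a mark are independent if $j\ge1$ and identical if $j=0$. At each site the marks have intensity
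$$\sum_{j\ge0}\nu_jx_j1\{u<1/(nx_j)\}\le1.$$
Equality holds for $u<c_0/n$, where $c_0=1/\max_jx_j$. Thus all private points exceed $c_0/n$.

Next modify each block independently. With probability $1/n$, replace all its $p$-values by one common uniform variable on $(1-1/n,1)$. Otherwise multiply them by $1-1/n$. The marginals remain uniform.

For $h\ge l$ we have $\alpha_h=0$. For $h<l$, count a replacement as a mark in the argument for (A.5). This gives $\alpha_h=O(1/n)=o(m/K)$. By (A.9), Assumption 1 holds for large $K$.

Use $a_i=1/l$ and a sufficiently large fixed $v$. By (A.4), $L_v=\log(K/l)+O_p(1)$. Unmarked blocks have $1/p_i=O(n)$ and contribute nothing to $R_v$. With probability tending to one, no block has two marks, no marked block is replaced, and the last block is unmarked. A mark of type $j$ then contributes
$$\{1+o(1)\}\frac{x_j}l\sum_{i=1}^l\frac1{U_i}+O(1)$$
to $R_v$. This is $O_p(1)$ for $j=0$. For $j\ge1$ it is $\{x_j+o_p(1)\}\log l$, by the weak law for independent Pareto variables. Since $\log l\sim\log m$, we obtain $Z_K\to X$ in distribution.

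For the vector $1-p$, only replaced blocks contribute to $R_v$, and their total is $O_p(1)$. Hence $T(1-p)=\log(K/l)+O_p(1)$. By (2.1), the same construction gives
$$\pi T_{\rm CCT}/\log m\to X\quad\text{in distribution}.\tag{A.10}$$

An infinitely divisible law on $[0,\infty)$ with mean at most one has Laplace exponent $\int x^{-1}(1-e^{-sx})\,\eta(dx)$. Here $\eta$ is a measure on $[0,\infty)$ of mass at most one, and the integrand equals $s$ at zero. Approximate $\eta$ weakly by finitely supported measures on $(0,\infty)$ of the same mass. A diagonal argument extends both $Z_K\to X$ and (A.10) to every such law.

*Part (ii).* Let $c>1/\lambda_\alpha$, so that $c>2$. Part (i), the portmanteau theorem and (A.1) give, for any choice of null laws,
$$\limsup_K{\rm pr}(Z_K\ge c)\le1-e^{-1/c}<\alpha.$$
The vector $1-p$ also satisfies Assumption 1, so $T(1-p)\ge\log(K/m)-O_p(1)$ by (A.4). Thus $\pi T_{\rm CCT}/\log m\le Z_K+o_p(1)$. Together with (2.1), this proves the upper bounds.

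For $0<c<c_1<1/\lambda_\alpha$, take $X=c_1N$ with $N$ Poisson of mean $1/c_1$. Then ${\rm pr}(X>c)=1-e^{-1/c_1}>\alpha$. Part (i) and (A.10) give the lower bounds.

*The corollary.* In its part (i), $\log m\sim(\log K)/(1+\kappa)$. In its part (ii), $m\sim b^{-1}\log K$. In its part (iii), the PCCT rejects when $Z_K>1+o(1)$. Use $X=c_1N$ and let $c_1\downarrow1$. For the CCT, use (A.10) with $X=1$. ∎

### A.6 Proof of Proposition 3.1

For a sequence $K_j\to\infty$, let $m_j$ be the effective ranges. Put $l_j=\lceil m_j/\log m_j\rceil$ and $\delta_j=l_j/(cK_j)$. By (A.9) and $m_j/K_j\to0$, we can choose the $K_j$ so that
$$4\delta_j\le\theta_{l_j},\qquad\delta_{j+1}\le\delta_j/(2jl_j).$$

Give every interval of $l_j$ consecutive integers marks of level $j$ at rate $1/(cK_j)$. Their points are $\delta_jU_i$, with independent uniforms $U_i$. Delete the points of level $j$ that lie below $\delta_{j+1}$. At each site, level $j$ then has intensity one on $(\delta_{j+1},\delta_j)$. The construction of Section A.2 gives a strictly stationary sequence with uniform marginals.

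Only levels with $l_j>h$ can connect sites across a gap of length $h$. If $j_0$ is the first such level, their total rate across the gap is at most $\sum_{j\ge j_0}\delta_j\le2\delta_{j_0}$. By (A.5), $\alpha_h\le4\delta_{j_0}\le\theta_h$.

Some interval inside $\{1,\ldots,K_j\}$ has a mark of level $j$ with probability tending to $1-e^{-1/c}$. Select one such mark without looking at its points. The probability that any of them is deleted is at most $1/(2j)$. If none is, then with $a_i=1/m_j$,
$$R_1\ge\frac c{l_j}\sum_{i=1}^{l_j}\frac1{U_i}-1=\{c+o_p(1)\}\log m_j.$$
Combining this with (A.4) proves the claim. ∎

### A.7 Proof of Proposition 3.2

Let $r<-1$ and $\gamma=-1/r\in(0,1)$. The rejection region is $\{S\ge t\}$, where $S=\sum_i(Kp_i)^{-1/\gamma}$ and $t=x^{-1/\gamma}$. Capping each summand at $t$ leaves this region unchanged. The capped sum has mean at most $\int_0^ty^{-\gamma}dy=tx/(1-\gamma)$. If $x<(1-\gamma)\lambda_\alpha$, Lemma A.5(a) and (A.1) bound the limiting size by $1-e^{-x/(1-\gamma)}<\alpha$.

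Now let $x>(1-\gamma)\lambda_\alpha$. Choose $0<\beta<\gamma x/(1-\gamma)$ with $x+\beta>\lambda_\alpha$. Use $\lfloor K/l\rfloor$ consecutive blocks of length $l=\lceil m/\log m\rceil$. Mark each at rate $\beta l/K$, with each $Ku_i$ uniform on $(x,x+\beta l)$. The marks have intensity one on their support. Assumption 1 holds for large $K$ by (A.5) and (A.9).

The variable $Y_i=(Ku_i)^{-1/\gamma}$ has a decreasing density on an interval $[b,t]$. Moreover,
$$lb\to0,\qquad l\,\mathbb EY_i\to\frac{\gamma xt}{\beta(1-\gamma)}>t.$$
By (F1), for large $K$ the points of a mark can be coupled so that $\sum_iY_i>t$. Any mark then causes rejection, and so does any private point below $x/K$. Their total rate tends to $\beta+x$. The limiting size is therefore at least $1-e^{-(\beta+x)}>\alpha$.

For $r>-1$, the variable $p_i^r$ is integrable with mean $1/(1+r)$. The average of a fixed bounded function of the $p_i$ has variance $O(m/K+\theta_m)\to0$. Truncation completes the proof. ∎

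### A.8 Proof of Theorem 4.1

Both polytopes contain the unit vectors. Differentiating $H$ at a minimizer $a$ in the direction of the $i$th unit vector minus $a$ gives $1-w_i/a_i\ge0$. Hence $a_i\ge w_i$, and $\mathbb EL_v=\mu_v$ for $v\ge1$.

*Part (i).* For the upper bound, use the minimizer over $\mathcal S(G)$. Lemma A.2(ii) and $(x-s)_+\le x^2/(4s)$ allow $B=1$ in Lemma A.1.

For the lower bound, use the minimizer over $\mathcal Q(G)$. The Karush–Kuhn–Tucker conditions give (A.6), with $Q$ ranging over the cliques whose multiplier $\pi_Q$ is positive. Then $\sum_Q\pi_Qx_Q=H_G$. Since $\psi(x)\ge x-2$, we have $g\ge\max(1,H_G-2)$. The law in Lemma A.4 satisfies Assumption 2, because no clique meets two disjoint sets with no edge between them. That lemma gives the stated bound.

*Part (ii).* The perfect case follows from (i). In the other case, let $a$ minimize $H$ over $\mathcal Q(G)$, and put $v=2/\alpha$ and $b_i=\min(a_i,1/d)$. The graph is $d$-colourable, and $\mathcal S(G)$ is closed under decreasing coordinates towards zero. Hence $b\in\mathcal S(G)$. Write
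$$L_v=L^0+D,\qquad L^0=\sum_i\min(y_i,vb_i),\qquad D=\sum_iz_i,$$
where $z_i=\min(y_i,va_i)-\min(y_i,vb_i)\ge0$. Lemma A.2(ii) gives ${\rm var}(L^0)\le2v$. Also,
$$\mathbb ED\le\log d,\qquad{\rm pr}(z_i>0)\le dw_i/v\le1/(2d^3).$$

Call $i$ *clean* if $z_j=0$ for every $j$ at distance exactly two from $i$. Let $D'$ be the sum of $z_i$ over clean vertices. There are at most $d^2$ such vertices $j$, and each $p_j$ is independent of $p_i$. Hence
$$\mathbb E(D-D')\le\frac{\mathbb ED}{2d}\le1.$$

The clean vertices with $z_i>0$ contain no induced path on three vertices, so they form a disjoint union of cliques. On each such clique $Q$, the Cauchy–Schwarz inequality gives $(\sum_Qz_i)^2\le\sum_Qz_i^2/a_i$. Every other product in $(D')^2$ involves two nonadjacent vertices. By independence and (A.2),
$$\mathbb E(D')^2\le(\mathbb ED)^2+2v.$$
It follows that ${\rm var}(D')\le2v+(\log d)^2/d\le2v+1$, and so ${\rm var}(L^0+D')\le8v+2$. Since $\mathbb E(L^0+D')\le\mu_v$,
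$$\mathbb E(L_v-\mu_v-1/\alpha)_+\le\mathbb E(D-D')+\frac\alpha4(8v+2)\le6.\tag{A.11}$$
Apply Lemma A.1 with $B=6$.

*Part (iii).* The lower bound follows from (i). For the upper bound, keep $a$ and $v$ from part (ii). By (A.11), $L_v\le H(w)-H_G+O_p(1)$.

Define $W_i$ by (A.7) with $H=H_G\le\log d$, and note that $d\to\infty$. The function $w\mapsto w\log(1+H^2/w)$ is increasing. As $a_i\ge w_i$ and $w_i\le d^{-4}$,
$$d^2\max_i\mathbb EW_i\le\frac{\log(1+H^2d^4)}{Hd^2}\to0.$$
Lemma A.5(b), (A.8) and (A.1) now give
$$\limsup{\rm pr}(R_v\ge cH_G)\le1-e^{-1/c}<\alpha$$
for every $c>1/\lambda_\alpha$ and every choice of null laws. This completes the proof. ∎
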